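# A .878-approximation algorithm for Max-Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm for Max-Bisection on graphs with non-negative edge weights. It returns an exact bisection whose expected weight is at least .878 times the optimum. This improves the .699 ratio of Ye and the best previously published ratio, .8776, of Austrin, Benabbas and Georgiou. The algorithm rounds their uncorrelated semidefinite programming solution, using a one-sided adjustment of the biases and a node-dependent outward rotation.

**Key words.** graph bisection – approximation algorithm – semidefinite programming – threshold rounding

## 1. Introduction

Let $G=(V,E)$ have an even number $n$ of nodes and symmetric weights $w_{ij}\ge0$ of total $W=\sum_{i<j}w_{ij}$. For $S\subset V$, let $w(S)$ be the weight of the edges leaving $S$. Max-Bisection asks for the largest $w(S)$ with $|S|=n/2$:

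$$\text{(MB)}\qquad w^*:=\max\Big\{\frac14\sum_{i,j}w_{ij}(1-x_ix_j):\ \sum_jx_j=0,\ x\in\{-1,1\}^n\Big\}.$$

A random bisection shows that $w^*\ge W/2$.

Without the balance constraint, Goemans and Williamson [5] obtain the ratio $\alpha_{GW}=.878567\ldots$. With it, Frieze and Jerrum [4] obtained .651 and Ye [13] obtained .699. Halperin and Zwick [6] and Feige and Langberg [3] raised this to .7016 and .7028. Raghavendra and Tan [12] reached .85 by using the Lasserre hierarchy to remove global correlation from the relaxation. Austrin, Benabbas and Georgiou [1] then proved .8776, and estimated the true ratio of their method at .87765.

Little room remains above this. Under the Unique Games Conjecture no ratio above $\alpha_{GW}$ is possible [7, 8], and a recent preprint [10] announces the same bound as an NP-hardness result. Brakensiek, Huang, Potechin and Zwick [2] showed that an analysis using only the uncorrelatedness of the solution cannot go beyond .87853.

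We prove the ratio .878 in expectation (Theorem 1). This closes about two fifths of the gap between .8776 and $\alpha_{GW}$.

The relaxation and the threshold framework are those of [1, 12]. What is new is the way the biases are balanced, the use of outward rotation only on nearly integral nodes, and the analysis. The proof in [1] is a large computer search over a three-dimensional polytope. We use optimality conditions and semiconcavity to reduce the corresponding inequality to about fifty values of an explicit integral, which are tabulated below.

## 2. The .8776-method of Austrin, Benabbas and Georgiou

Write $s_a=\sqrt{1-a^2}$. The following is Lemma 3.1 of [1] in matrix form. It builds on [12], and it applies to weighted graphs (see [1, Sect. 2]).

**Lemma 1.** *For every fixed $\epsilon>0$, one can compute in polynomial time a vector $\mu$ and a matrix $X\succeq\mu\mu^T$ with unit diagonal such that*

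$$\frac14\sum_{i,j}w_{ij}(1-X_{ij})\ge w^*-\epsilon W,\qquad \sum_j\mu_j=0,$$

$$|\mu_i+\mu_j|-1\le X_{ij}\le1-|\mu_i-\mu_j|,\qquad \sum_{i\ne j}|C_{ij}|\le\epsilon n^2 .$$

*Here $C_{ij}=(X_{ij}-\mu_i\mu_j)/(s_{\mu_i}s_{\mu_j})$, taken as $0$ when the denominator vanishes.*

The method of [1] draws a normal vector with correlations $C_{ij}$ and compares each coordinate with a threshold. Since the correlations are small on average, the partition is nearly balanced whenever it is balanced in expectation.

Making the expected value of node $j$ proportional to $\mu_j$ gives .8736. To reach .8776, they pair nodes of opposite bias and move the two biases of a pair apart by equal amounts. The adjustment that a node receives therefore depends on its partner. We keep the idea of adjusting linear biases, but every node will receive either a full prescribed adjustment or none.

To finish, we use the swapping procedure of [4]. If $|S|\ge n/2$, keep the $n/2$ nodes of $S$ that have the most weight to $V\setminus S$. The resulting bisection $\tilde S$ satisfies

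$$w(\tilde S)\ge\frac{n\,w(S)}{2|S|}\ge w(S)-W\,\frac{2|S|-n}{n}.\tag{1}$$

## 3. A modified rounding and its analysis

Put

$$\Psi(t)=\int_0^t\exp(-u^2/2)\,du,\qquad L=\Psi(\infty)=\sqrt{\pi/2},$$

$$K=1.3792,\qquad\kappa=\frac\pi2-K=.191596\ldots,\qquad\alpha=\frac{2K}\pi=.878026\ldots.$$

Let $\beta$ be the odd piecewise linear function with the following breakpoints.

| $a$ | 0 | .3 | .4 | .5 | .6 | .7 | .96 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\beta(a)$ | 0 | .3 | .406 | .518 | .636 | .774 | $.96L$ | $L$ |

Its slopes are $1,\ 1.06,\ 1.12,\ 1.18,\ 1.38,\ 1.65069\ldots,\ L$. Thus $\beta$ is convex on $[0,.96]$, and $a\le\beta(a)\le La$ on $[0,1]$.

A node is either *plain*, with level $\ell_j=\mu_j$, or *boosted*, with level $\ell_j=\beta(\mu_j)$. The two types coincide when $|\mu_j|\le.3$. Put $\hat s_a=\max\{s_a,.28\}$, which differs from $s_a$ only when $|a|>.96$. The rounding has four steps.

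1. Start with all nodes plain. Sum $|\beta(\mu_j)-\mu_j|$ separately over the positive and the negative $\mu_j$. Boost every node on the side with the smaller sum. Then boost nodes on the other side, one at a time, until $|\sum_j\ell_j|\le1$.
2. Draw $u\in N(0,Y)$, where $Y_{jj}=1$ and $Y_{ij}=(X_{ij}-\mu_i\mu_j)/(\hat s_{\mu_i}\hat s_{\mu_j})$ for $i\ne j$.
3. Set $\hat x_j=\mathrm{sign}(\Psi^{-1}(\ell_j)-u_j)$, and let $S$ be the larger block.
4. Obtain $\tilde S$ by swapping.

Step 1 stops because each boost changes the sum by less than 1. The matrix $Y$ is a diagonal scaling of $X-\mu\mu^T$ plus a non-negative diagonal matrix, so $Y\succeq0$. Step 2 is the outward rotation of Nesterov [9], Zwick [14] and Ye [13], applied with a parameter that depends on the node.

For an edge $ij$, put $a=\mu_i$, $b=-\mu_j$ and $r=-X_{ij}$. A *configuration* is a triple $(a,b,r)$ with

$$|a+b|-1\le r\le1-|a-b|,$$

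together with a type for each of $a$ and $b$. It is *admissible* if $ab\le0$ or at least one of $a,b$ is boosted. By Step 1, every edge gives an admissible configuration.

Let $\ell_1,\ell_2$ be the levels of $a,b$, and define

$$t_i=\Psi^{-1}(\ell_i),\qquad e_i=\exp(-t_i^2/2),\qquad v=r-ab,\qquad\rho=\frac v{\hat s_a\hat s_b}.$$

For standard normal variables $U_1,U_2$ with correlation $\rho$, put

$$H=\frac\pi2\,\mathrm{Ex}[\mathrm{sign}(t_1-U_1)\,\mathrm{sign}(t_2-U_2)],\qquad\Delta=H-Kr+\kappa.$$

Exchanging $a$ and $b$, or negating both, leaves $\Delta$ unchanged.

**Lemma 2.** *If $\Delta\ge0$ for every admissible configuration, then for $n\ge2/\epsilon$,*

$$\mathrm{Ex}[w(\tilde S)]\ge(\alpha-2\epsilon-2\sqrt{2\epsilon})\,w^*.$$

*Proof.* The edge $ij$ is cut with probability $\frac12+H/\pi$. This is at least $\alpha(1-X_{ij})/2$ when $\Delta\ge0$. Hence $\mathrm{Ex}[w(S)]\ge\alpha(w^*-\epsilon W)$.

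We have $\mathrm{Ex}[\hat x_j]=\ell_j/L$. By (2) below,

$$|\mathrm{Cov}(\hat x_i,\hat x_j)|\le\frac2\pi\arcsin|Y_{ij}|\le|C_{ij}|\qquad(i\ne j).$$

So $\mathrm{Ex}[(\sum_j\hat x_j)^2]\le1+n+\epsilon n^2\le2\epsilon n^2$. Now apply (1) and $W\le2w^*$. □

We next record the standard formulas for $H$. Let

$$\sigma=\sqrt{1-\rho^2},\qquad z_1=\frac{t_1-\rho t_2}\sigma,\qquad z_2=\frac{t_2-\rho t_1}\sigma,\qquad y_i=\frac{z_i}\sigma.$$

Then $H=\ell_1\ell_2+\int_0^\rho\Lambda$, where

$$\Lambda(\rho)=\frac{e_1\exp(-z_2^2/2)}\sigma=\frac{e_2\exp(-z_1^2/2)}\sigma=\frac{e_1e_2}\sigma\exp\Big(\frac{t_1t_2\rho}{1+\rho}-\frac{(t_1-t_2)^2\rho^2}{2\sigma^2}\Big).\tag{2}$$

With subscripts on $H$ denoting derivatives in the levels,

$$H_1=\Psi(z_2),\quad H_2=\Psi(z_1),\quad H_{ii}=-\frac{\rho\Lambda}{e_i^2},\quad H_{12}=\frac\Lambda{e_1e_2},$$

$$\frac{\partial\Lambda}{\partial\ell_2}=-\frac{y_2\Lambda}{e_2},\qquad\frac{\partial\Lambda}{\partial\rho}=\Big(\frac\rho{\sigma^2}+y_1y_2\Big)\Lambda.\tag{3}$$

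Also $\sigma t_1=z_1+\rho z_2$ and $\sigma t_2=z_2+\rho z_1$. Consequently,

$$\rho,z_1,z_2\ge0\quad\Longrightarrow\quad\Lambda(x)\ge\frac{e_1e_2}{\sqrt{1-x^2}}\quad\text{for }0\le x\le\rho.\tag{4}$$

For a single node with bias $a$, threshold $t$ and $e=\exp(-t^2/2)$, let $k$ be the slope of its level as a function of $a$. Thus $k=1$ for a plain node. Define

$$f=\frac e{\hat s_a},\qquad q=\frac{s_a}e,\qquad g=\frac{ks_a^2}e,\qquad\gamma(a)=\beta(a)-Ka+\kappa.$$

In a configuration, the subscripts 1 and 2 on $f,q,g$ refer to $a$ and $b$. Table 1 lists values that we use repeatedly.

**Table 1.** Thresholds, and upper bounds on the boosted $q$

| $b$ | .2 | .3 | .4 | .5 | .6 | .7 | .8 | .96 |
|---|---|---|---|---|---|---|---|---|
| plain $t$ | .20135 | .30465 | .41131 | .52288 | .64139 | .76970 | .91215 | 1.19004 |

| $a$ | .4 | .5 | .6 | .7 | .75 | .8 | .9 | .96 |
|---|---|---|---|---|---|---|---|---|
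| boosted $t$ | .41785 | .54363 | .68627 | .87341 | 1.00150 | 1.14858 | 1.55888 | 2.05375 |
| $q\le$ | 1.0002 | 1.0040 | 1.0125 | 1.0458 | 1.0922 | 1.1605 | 1.4693 | 2.3072 |

**Lemma 3.**

*(a) For a plain node with $0\le b\le.96$, we have $\sqrt{1-b^4}\le q\le1$, with $q<1$ if $b>0$. Moreover $tg\le b$, and $q$ and $g$ decrease. On $[0,1]$ we have $1\le f\le1.76$, and on $[.96,1]$ we have $f\ge1.58$.*

*(b) For a boosted node, $g$ decreases on each linear piece within $[0,.7]$. It exceeds $.95$ on the pieces within $[0,.6]$, and exceeds $1$ on those within $[.6,.96]$. We have $.997\le q\le1.003$ on $[0,.4]$, and $q$ increases on $[.4,.96]$. On $[0,1]$ we have $f\le\min\{1.004,\,1+a/10\}$.*

*(c) On $[0,1]$, $\gamma(a)\ge\max\{0,\,.19(.6-a)\}$. Moreover $\gamma\ge.027$ on $[.8,.96]$ and $\gamma\ge.054$ on $[.9,.96]$.*

*Proof.* On a linear piece,

$$t'=k/e,\qquad q'/q=(tg-a)/s_a^2,\qquad g'/g=(tg-2a)/s_a^2.$$

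(a) We have $te\le\Psi(t)$. Hence $e^2+\Psi(t)^2$ increases in $t$ from the value 1, which gives $q\le1$, strictly for $b>0$. Then $tg\le bq^2\le b$, which gives the monotonicity. Since $t\ge b$, we have $q^2\ge(1-b^2)(1+b^2)$. On $[.96,1]$, $f=e/.28$ falls from $1.759\ldots$ to $1.583\ldots$.

(b) The threshold is convex on $[0,.96]$, so $t/a$ increases. On $[0,.7]$ we have $ks_a^2\le1$, $g\le1.47$ and $t\le1.25a$. Hence $g$ decreases on each piece. Its values at the five right endpoints exceed $.953,\ .971,\ .973,\ .955,\ 1.030$.

On $[.7,.96]$, the function $ks_a^2-e$ has derivative $k(t-2a)$. Since $t(.94)=1.836\ldots$, this derivative is negative up to $.94$ and at least $-.14$ afterwards. The value of the function at $.94$ exceeds $.006$, so it is positive throughout. Thus $g>1$ there.

These bounds and Table 1 give $tg>a$ on $[.4,.96]$, so $q$ increases there, starting above 1. On $[0,.4]$, the ratio of the boosted $q$ to the plain $q$ increases from 1 to less than $1.003$, and the plain $q$ is at least $.997$. The bound on $f$ follows, using (a) on $[0,.4]$.

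(c) The function $\gamma$ is piecewise linear, so it suffices to check the breakpoints and the endpoints named. □

## 4. The simple configurations

We first dispose of the configurations for which coarse estimates suffice. If $a,b\ge0$ and $a$ is boosted, then

$$B:=\kappa+\ell_1\ell_2-Kab\ge\kappa(1-b)+b\gamma(a),\qquad\Delta=B+\int_0^\rho\Lambda-Kv.\tag{5}$$

**Lemma 4.** *An admissible configuration with $v\le0$ has $\Delta\ge0$.*

*Proof.* **The case $ab\ge0$.** We may assume that $a,b\ge0$ and $a$ is boosted. Then $|v|\le(1-a)(1-b)$ and $\rho^2\le(1-b)/(1+b)$. Put

$$\chi=1+\Big(\frac\pi2-1\Big)\frac{1-b}{1+b},$$

so that $\arcsin|\rho|\le\chi|\rho|$. By (2), $\Lambda(x)\le e_1e_2/\sqrt{1-x^2}$ for $x\le0$. Therefore

$$\Delta\ge B-(\chi f_1f_2-K)|v|.$$

Boosting $b$ only lowers $f_2$, so the upper bounds on $f$ from Lemma 3(a) apply to either type.

If $b\le.85$, then $\chi\le\frac\pi2(1-.39b)\le\frac\pi2\sqrt{1-b^4}$, and so $\chi f_2\le\pi/2$. The subtracted term is at most $(\kappa+.158a)(1-a)(1-b)\le\kappa(1-b)\le B$.

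If $b\ge.85$, then $\chi f_1f_2-K\le.47$. The subtracted term is at most $.188(1-b)+.071\max\{0,.6-a\}$. This is at most $B$, by (5) and Lemma 3(c).

**The case $ab<0$.** Change the signs of $b$, $v$ and $\rho$, and order the nodes so that $a\ge b>0$. Now $0\le v\le(1-a)(1+b)$. We must prove

$$\frac2\pi H\le1-\alpha+\alpha(ab+v).\tag{6}$$

Let $R_i=\ell_i/L$, so that $R_1\le a$ and $R_2\le b$. The function $\mathrm{sign}(t_i-U_i)$ has variance $1-R_i^2$. Its first Hermite coefficient has square $\frac2\pi e_i^2$. This is at most $\frac2\pi(1-R_i^2)$, as one sees by enclosing the square $[-t_i,t_i]^2$ in a disk. The Hermite expansion and the Cauchy–Schwarz inequality give

$$\frac2\pi H\le R_1R_2+\tilde\rho\sqrt{(1-R_1^2)(1-R_2^2)},\qquad\tilde\rho=\frac2\pi\rho+\Big(1-\frac2\pi\Big)\rho^2.$$

We may increase $\rho$ to $v/(s_as_b)$ in this bound. It is convex in $v$, and (6) holds at $v=0$. So it suffices to treat $v=(1-a)(1+b)$ with $a<1$.

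Put $\delta=a-b$ and $\lambda=(1+b)/(1+a)$. At this value of $v$,

$$(1-b^2)(1-\rho^2)=2\delta\lambda,\qquad\rho^2\ge\lambda(1-a),\qquad1-\tilde\rho^2\ge(1-\rho^2)(1+.29\rho^2).$$

By Cauchy–Schwarz again, the bound is at most $\sqrt{1-(1-b^2)(1-\tilde\rho^2)}$. The right side of (6) is $1-\alpha\delta$, and $\delta=(1+a)(1-\lambda)$. It is therefore enough to show

$$2\lambda+.58\lambda^2(1-a)+\alpha^2(1+a)(1-\lambda)\ge2\alpha.$$

For fixed $\lambda\in[\frac12,1]$, the left side is linear in $a\in[1/\lambda-1,\,1]$. At $a=1$ it is at least $1+\alpha^2\ge2\alpha$. At the other end, use $\lambda^2\ge\lambda-\frac14$ to bound it below by

$$2.58\lambda+\alpha^2/\lambda-.29-\alpha^2\ge2\alpha\sqrt{2.58}-.29-\alpha^2>1.759>2\alpha.\qquad\square$$

From now on $v>0$. If $\rho=1$, then $a=b$, $|a|\le.96$, and

$$\Delta=2\kappa-L|\ell_1-\ell_2|>.078.\tag{7}$$

So assume $0<\rho<1$. Changing a type leaves $\rho$ unchanged, and (3) gives its effect on $H$. Using this and the symmetries, we may assume, without increasing $\Delta$, one of the following:

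- $a\ge-b>0$, and both nodes are boosted;
- $a,b\ge0$, with $a$ boosted and $b$ plain.

Indeed, when $ab<0$, boosting either node lowers $H$. When $a\ge b\ge0$ are both boosted, making $b$ plain lowers $H$, because $z_1\ge0$ throughout the change.

**Lemma 5.** *Let $v>0$. An admissible configuration has $\Delta\ge0$ if $\max\{|a|,|b|\}\ge.96$, or if $ab<0$ and $\min\{|a|,|b|\}\ge.3$.*

*Proof.* **The case $ab<0$.** Write the biases as $a$ and $-b$, with $a\ge b>0$ and both boosted. Then $v\le(1-a)(1-b)$ and

$$\Delta=\kappa+Kab-\beta(a)\beta(b)+\int_0^\rho\Lambda-Kv.$$

If $a\ge.96$, this is at least $\kappa(1-ab)-K(1-a)(1-b)\ge0$.

Otherwise $.3\le b\le a\le.96$ and $\rho\le7/13$. Put $p=|t_1t_2|$. When $a\le.75$, we have $(t_1-|t_2|)^2\le1-\rho^2$, so (2) gives

$$\Lambda(x)\ge e_1e_2\exp\Big(-\frac{px}{1-x}\Big)\ge e_1e_2\Big(1-\frac{px}{1-x}\Big)\qquad(0\le x\le\rho).$$

Since $e_1e_2p\le\beta(a)\beta(b)$ and $\int_0^{7/13}x/(1-x)\,dx<.235$, it follows that

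$$\int_0^\rho\Lambda\ge f_1f_2v-.235\,\beta(a)\beta(b).$$

Hence

$$\Delta\ge\kappa+Kab-(1+\omega)\beta(a)\beta(b)-(K-\phi)(1-a)(1-b),$$

with the following parameters. The last row just uses $\Lambda\ge0$.

| range of $a$ | range of $b$ | $\omega$ | $\phi$ | least corner value exceeds |
|---|---|---|---|---|
| $[.3,.6]$ | $[.3,.6]$ | .235 | .975 | .006 |
| $[.6,.75]$ | $[.3,.75]$ | .235 | .83 | .026 |
| $[.75,.96]$ | $[.3,.96]$ | 0 | 0 | .003 |

The bound is concave in each variable separately, so it is positive on all three boxes.

**The case $a,b\ge0$.** Here $a$ is boosted and $b$ is plain. Suppose first that $z_j\le0$ for some $j$. By (3), raising the other threshold to $\infty$ lowers $H$, so $H\ge L\ell_j$. Since $r\le1-|a-b|$ and $K>L$,

$$\Delta\ge L\max\{a,b\}+\kappa-K>.015.\tag{8}$$

Otherwise (4) and (5) give $\Delta\ge B-(K-f_1f_2)v$.

Suppose $a=1-\eta\ge.96$. The quantity $e$ is a concave function of the level and vanishes at level $L$. Comparing with $a=.96$ gives $f_1\ge10.8\eta$. Also $v\le\eta(1+b)$. If $b\le.96$, then

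$$\Delta\ge\kappa-(K-L)(1-\eta)b-(1+b)\eta(K-10.8\eta).\tag{9}$$

This decreases in $b$. At $b=.96$ it decreases in $\eta$, to a value above $.001$ at $\eta=.04$. If $b\ge.96$, then $f_2\ge1.58$, and

$$\Delta\ge\kappa-(K-L)-2\eta(K-17\eta)>.009.$$

Finally suppose $a\le.96\le b$. Then $v\le(1+a)(1-b)$ and $b\ge24(1-b)$, so

$$\Delta\ge(1-b)\big[\kappa+24\gamma(a)-(1+a)\max\{0,\,K-1.58/q_1\}\big].$$

On the ranges $[0,.8]$, $[.8,.9]$ and $[.9,.96]$, the subtracted term is at most $.04$, $.58$ and $1.37$. The remaining terms sum to at least $.19$, $.83$ and $1.48$. □

## 5. A .878-approximation

In the remaining configurations $a$ is boosted, $b$ is plain, and there is no rotation. Thus

$$\Delta=H(\beta(a),b,\rho)-K(ab+\rho s_as_b)+\kappa,\qquad\rho\le\exp(-|\operatorname{artanh}a-\operatorname{artanh}b|).\tag{10}$$

The constraint in (10) is the inequality $r\le1-|a-b|$.

We use the following standard fact about semiconcavity. Let $m$ be continuous on an interval of length $h$, with endpoint values $m_0,m_1$, and let $C\ge0$. Suppose that at each interior point, $m$ is touched from above by a smooth function whose second derivative there is at most $C$. Then $m(x)-Cx^2/2$ is concave. Consequently,

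$$m\ge\min\{m_0,m_1\}-Ch^2/8,\tag{11}$$

and, when $m_0,m_1\ge0$,

$$(\sqrt{m_0}+\sqrt{m_1})^2\ge Ch^2/2\quad\Longrightarrow\quad m\ge0.\tag{12}$$

The tables below require values of $H$. These can be obtained from (2), or more quickly from the following form of Owen's decomposition [11]:

$$H=\arcsin\rho+V(t_1,z_2)+V(t_2,z_1),\qquad V(t,z)=tz\sum_{j\ge0}\frac{(-1)^j}{2^jj!\,(2j+2)}\int_0^1(t^2+z^2u^2)^j\,du.$$

All tabulated lower bounds are rounded down.

We begin with the face $r=1-(a-b)$, where $a\ge b$. Denote the value of $\Delta$ on it by $D(a,b)$. On this face $\rho^2=(1-a)(1+b)/((1+a)(1-b))$, and (3) gives

$$\frac{\partial D}{\partial b}=F-K,\qquad F=\Psi(z_1)+\nu\exp(-z_1^2/2),\tag{13}$$

where

$$\nu=\frac\rho{\sigma g_2},\qquad\nu^2=\frac{1-a}{2(a-b)(1-b)q_2^2}.$$

**Lemma 6.** *$D(a,b)\ge0$ for $.3\le a\le.96$ and $-.3\le b\le a$.*

*Proof.* Let $m(a)$ be the minimum over $b$. Throughout this range $z_1\ge0$.

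**Critical points.** Write $z=z_1$, $g=g_2$ and $t=t_2$. Differentiating with respect to $\operatorname{artanh}b$ gives

$$\nu'=\nu(1+\nu^2g^2+2b-tg)>0,$$

$$F'=\nu\exp(-z^2/2)\big[1+\nu^2g^2-g^2(1-\nu z)^2+2b-gt(2-\nu z)\big].\tag{14}$$

For fixed $\nu$, the function $z\mapsto\Psi(z)+\nu\exp(-z^2/2)$ increases up to $z=1/\nu$ and then decreases. For $\nu=.85$ its maximum is $1.3787\ldots<K$. For $\nu=1.38$ it exceeds $K$ at $z=0$ and at $z=2$. Therefore

$$F<K\ \text{ if }\nu\le.85,\qquad F>K\ \text{ if }\nu\ge1.38\text{ and }z\le2.\tag{15}$$

The formula for $\nu^2$ and the monotonicity of $\nu$ show that $\nu\ge.85$ forces $b>-.15$. It also forces $b>0$ if $a\ge.41$, and $b>.5$ if $a\ge.8$. In particular, the minimum is not attained at $b=-.3$.

**Semiconcavity of $m$.** Fix $a$ inside a linear piece of $\beta$. If the minimum is attained at $b=a$, then the affine function $D(a,a)$ touches $m$ from above.

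Otherwise $F=K$ at the minimum. Move along the curve on which $\rho$ is constant. On it,

$$\frac{db}{da}=\frac{s_b^2}{s_a^2},\qquad\frac{d^2b}{da^2}=\frac{2(a-b)s_b^2}{s_a^4}.$$

By (3) and (13), the second derivative of $D$ along this curve is

$$\frac\Lambda{s_a^4}\big[2g_1g_2-\rho g_1^2-\rho g_2^2-2\rho(a-b)\big]\le\frac{\Lambda\rho}{s_a^4}\Big[\frac1{\nu^2}-2(a-b)\Big]\le\frac{e_1(a-b)}{\nu(1-b)s_a^4}.$$

The first inequality maximizes over $g_1$. The second uses $q_2\le1$ and $\Lambda\rho\le e_1\nu$.

The restrictions on $b$ above give $(a-b)/(1-b)\le\max\{a,\frac12\}$. Since $e_1/s_a^2=k/g_1$, we may use (12) with

$$C=\frac{k\max\{a,\frac12\}}{.85\,\underline g\,s_a^2},$$

evaluated at the right end of the interval. Here $\underline g=.95$ for intervals within $[.3,.6]$, and $\underline g=1$ for intervals within $[.6,.96]$.

**Values of $m$.** Let $a\le.9$ be one of the values in Table 2. Let $I$ be the interval of $b$ on which $.85\le\nu\le1.38$. On $I$,

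$$z=t_1\sqrt{1+\nu^2g^2}-\nu gt\le1.95.$$

For $a\le.75$ this follows from $t_1\le1.002$ and $t\ge-.151$. For $a\ge.8$ it follows from $t_1\le1.559$, $t\ge.522$ and convexity in $\nu g$.

The bracket in (14) is positive on $I$. For $b\ge0$, use $(1-\nu z)^2<1+\nu^2$, $g\le1$ and $gt\le b$. For $b<0$ we have $a<.41$, so $z\le.95$ and $\nu z<2$; the bracket is then at least $\nu^2g^2+2b>0$. Thus $D(a,\cdot)$ is strictly convex on $I$, and by (15) it has exactly one critical point there.

Any other critical point has $z>2$, and hence $z_2<0$. By (3), $\sqrt{1-x^2}\,\Lambda(x)$ then decreases on $[\rho,1)$. Integrating back from $\rho=1$ gives

$$D\ge2\kappa-L(\beta(a)-a)-e_2\exp(-2)\arccos\rho.$$

For $a\le.75$ this exceeds $.03$. For $.8\le a\le.9$ we have $\sigma\le t_1/2\le.78$ and $e_2\le.873$, and it exceeds $.021$. The endpoint $b=a$ is covered by (7).

Table 2 gives a point $b_0\in I$ within $.01$ of the critical point in $I$. By convexity, the minimum on $I$ is at least $D(a,b_0)-.01\,|F-K|$, with $F$ evaluated at $b_0$. This gives the tabulated lower bounds, all of which are below $.021$.

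**Table 2.** The face $r=1-(a-b)$. The last row refers to the interval ending at $a$.

| $a$ | .3 | .4 | .5 | .55 | .6 | .65 | .7 | .75 | .8 | .85 | .9 | .96 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $b_0$ | −.02 | .08 | .18 | .24 | .29 | .34 | .40 | .45 | .52 | .59 | .68 | |
| $10^4m\ge$ | 11 | 13 | 12 | 12 | 18 | 10 | 14 | 8 | 26 | 79 | 180 | 100 |
| $10^4Ch^2/2\le$ | | 40 | 47 | 15 | 18 | 23 | 28 | 42 | 55 | 75 | 116 | 429 |

The bound at $a=.96$ comes from the proof of Lemma 5. If $z_2\le0$, the argument for (8) applies, also when $b<0$. This case includes every $b\ge.9$, since then $\rho t_1>1.27>t_2$. Otherwise $0\le b\le.9$, and (9) gives $D\ge.1537-.1588b>.01$.

Condition (12) holds on every interval of Table 2. □

The next lemma does not use the constraint on $\rho$ in (10). Let

$$\mathcal R=\big([.3,.5]\times[.2,.96]\big)\cup\big([.5,.6]\times[.3,.96]\big)\cup\big([.6,.7]\times[.4,.96]\big).$$

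**Lemma 7.** *The expression for $\Delta$ in (10) is positive for $(a,b)\in\mathcal R$ and $0\le\rho\le.73$.*

*Proof.* Let $\tilde s_b=s_b$ for $b\le.8$. For $b\ge.8$, let $\tilde s_b=(5-4b)/3$, the tangent line at $.8$. Replacing $s_b$ by $\tilde s_b$ in (10) gives a lower bound $\tilde\Delta$. Let $m(a,b)$ be its minimum over $\rho\in[0,.73]$. By (3), $\tilde\Delta$ is concave in $b$ on $[.8,.96]$, and hence so is $m$.

Now let $b\le.8$ or $b=.96$. We claim that

$$\Lambda(0)<Ks_a\tilde s_b<\Lambda(.73).\tag{16}$$

The first inequality follows from $q_1\ge.997$ and $\tilde s_b/e_2\ge.78$.

For the second, (2) shows that $\ln(\Lambda(.73)/(e_1e_2))$ is concave in each threshold separately. So it can be bounded below at the corners of a box. We bound $\ln(Kq_1\tilde s_b/e_2)$ above by Lemma 3.

| range of $a$ | range of $b$ | first logarithm $>$ | second logarithm $<$ |
|---|---|---|---|
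| $[.3,.5]$ | $[.2,.7]$ | .356 | .326 |
| $[.3,.5]$ | $[.7,.8]$ | .287 | .286 |
| $[.5,.6]$ | $[.3,.8]$ | .385 | .335 |
| $[.6,.7]$ | $[.4,.8]$ | .410 | .367 |
| $[.3,.5]$ | $.96$ | .086 | .084 |
| $[.5,.7]$ | $.96$ | .414 | .125 |

This proves (16). The derivative of $\Lambda$ has the sign of

$$1-\rho^2+t_1t_2(1-\rho)^2/\rho-(t_1-t_2)^2,$$

which decreases in $\rho$. So $\Lambda$ is unimodal. It follows that $\tilde\Delta$ is minimized at the unique solution of $\Lambda=Ks_a\tilde s_b$ in $(0,.73)$.

Holding this $\rho$ fixed gives a function that touches $m$ from above. By (3), its second derivatives are

$$\frac{K\rho\tilde s_b(1-g_1^2)}{s_a^3}\quad\text{in }a,\qquad\frac{K\rho s_a(1-g_2^2)}{s_b^3}\quad\text{in }b\ \ (b<.8).$$

We have $K\rho<1.007$. By Lemma 3, the positive part of $(1-g^2)/s^3$ is largest at the right end of each grid interval of length $.1$. Thus the loss $Ch^2/8$ in (11), in units of $10^{-4}$, is bounded as follows.

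- In $a$, on the four intervals from $.3$ to $.7$, it is at most $1,\ 1,\ 2.1,\ 0$.
- In $b$, on the six intervals from $.2$ to $.8$, it is at most $s_a$ times $1.4,\ 2.7,\ 5.1,\ 9.4,\ 18.4,\ 41$.
- In $b$, on $[.8,.96]$, there is no loss.

Table 3 bounds $m$ at the grid points. The minimizer lies within $.01$ of the listed $\rho_0$, and $\tilde\Delta$ is convex on that neighborhood. Each entry is a lower bound for $\tilde\Delta(\rho_0)-.01\,|\Lambda(\rho_0)-Ks_a\tilde s_b|$, and hence for $m$.

**Table 3.** Lower bounds on $10^4m(a,b)$, with $\rho_0$ in parentheses

| $a\backslash b$ | .2 | .3 | .4 | .5 | .6 | .7 | .8 | .96 |
|---|---|---|---|---|---|---|---|---|
| .3 | 14 (.67) | 8 (.66) | 10 (.65) | 29 (.64) | 84 (.64) | 204 (.64) | 450 (.60) | 775 (.25) |
| .4 | 19 (.68) | 13 (.65) | 7 (.63) | 14 (.61) | 50 (.59) | 139 (.57) | 320 (.49) | 480 (.17) |
| .5 | 15 (.70) | 19 (.66) | 13 (.62) | 11 (.59) | 27 (.56) | 82 (.51) | 200 (.42) | 240 (.14) |
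| .6 | | 20 (.68) | 25 (.62) | 19 (.58) | 19 (.53) | 41 (.47) | 104 (.37) | 54 (.12) |
| .7 | | | 9 (.68) | 44 (.60) | 61 (.53) | 83 (.46) | 124 (.35) | 49 (.13) |

On each cell, apply (11) first in $b$, and then in $a$ along the two edges. In every cell the least corner entry exceeds the sum of the two losses. The closest cases are $[.5,.6]\times[.5,.6]$, where $11>10.3$, and $[.5,.6]\times[.6,.7]$, where $19>18.2$. □

We can now prove the hypothesis of Lemma 2.

**Lemma 8.** *Every admissible configuration has $\Delta\ge0$.*

*Proof.* The admissible configurations form finitely many compact sets, on which $\Delta$ is continuous. Suppose the minimum is negative. By Section 4, there is a minimizer with $a$ boosted, $b$ plain, and

$$0\le a<.96,\qquad-.3<b<.96,\qquad b\ge-a,\qquad0<\rho<1.$$

It is a local minimizer of (10) subject to the constraint stated there.

We may also assume $z_1\ge0$. If $z_1<0$, then $b>a\ge0$. By (3), making $a$ plain and then boosting $b$ does not increase $H$. After exchanging the names of the two nodes we have $t_1\ge t_2\ge0$, and so $z_1\ge0$.

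**Case 1: the constraint in (10) is tight.** If $b>a$, then decreasing $b$ at fixed $\rho$ is feasible. But

$$\frac{\partial\Delta}{\partial b}=\Psi(z_1)+K\frac{b-a}{1+b}>0,$$

a contradiction. Since $\rho<1$, it follows that $a>b$. Lemma 6 then gives $a<.3$, so both levels equal the biases.

We claim that $\rho\le.8$. Since $g\le1$, we have $t_1-t_2\le\ln(1/\rho)\le\sigma^2/(2\rho)$. If $\rho>.8$, the identity $\sigma z_2=(1-\rho)t_1-(t_1-t_2)$ gives $|z_2|\le.375$. Hence $\Lambda\ge1.55e_1>Ks_as_b$, and decreasing $\rho$ lowers $\Delta$. This proves the claim.

Next we show that $b=-a$. Put $Q=t_1^2+z_2^2=t_2^2+z_1^2$. On the face, $a-b=\sigma^2s_as_b/(2\rho)$, so

$$\frac{\partial D}{\partial a}+\frac{\partial D}{\partial b}=\Psi(z_1)+\Psi(z_2)-\exp(-Q/2)\frac{(a+b)\sigma}{2s_as_b}.$$

Also $z_1+z_2=(t_1+t_2)\sigma/(1+\rho)\ge(a+b)\sigma/(1+\rho)$. The mean of $u^2$ on $[-z_2,z_1]$ is at most $(z_1^2+z_2^2)/2\le Q$. Jensen's inequality therefore gives

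$$\Psi(z_1)+\Psi(z_2)\ge(z_1+z_2)\exp(-Q/2).$$

Since $2s_as_b\ge1.82>1+\rho$, the derivative is positive when $a+b>0$. Thus $b=-a$, and $\rho=(1-a)/(1+a)\le.8$ gives $a\ge1/9$.

By symmetry and (13), $d(a):=D(a,-a)$ has derivative $2(K-F)$. Here

$$z_1=\frac{t_1}{\sqrt a},\qquad\nu=\frac{e_1}{2\sqrt a\,(1+a)}.$$

For $1/9\le a\le.3$, with derivatives taken in $a$,

$$0\le\nu z_1\le\tfrac12,\qquad z_1'\le.55/\sqrt a,\qquad\nu'\le-\nu/(2a)\le-.61/\sqrt a.$$

So $F'=\exp(-z_1^2/2)\,[z_1'(1-\nu z_1)+\nu']<0$, and $d$ is convex. Direct evaluation gives

$$d'(.155)<-.02,\qquad0<d'(.16)<.014,\qquad d(.16)>.00023.$$

Hence $d\ge.00023-.005\cdot.014>0$, a contradiction.

**Case 2: the constraint is not tight.** Then $\partial\Delta/\partial\rho=0$, that is,

$$\Lambda=Ks_as_b,\qquad\text{or equivalently}\qquad1/\sigma=Kq_1s_b\exp(z_2^2/2).\tag{17}$$

We first show that $a\le.7$ and $z_2\ge0$.

Inside either piece of $\beta$ in $[.6,.96]$, equations (3) and (17) and Lemma 3 give

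$$\frac{\partial^2\Delta}{\partial a^2}=\frac{\Lambda\rho(1-g_1^2)}{s_a^4}<0,$$

which is impossible at a minimum. At $a=.7$, the left derivative in $a$ is at most zero and the right derivative is at least zero. The slope of $\beta$ increases there, so $\Psi(z_2)\ge0$.

Now let $a\le.6$. We show that in fact $z_2>0$. By (3) and (17), the second derivatives in $(b,\rho)$ are

$$\Delta_{bb}=\frac{\Lambda\rho(1-g_2^2)}{s_b^4},\qquad\Delta_{b\rho}=\frac{\Lambda(b-g_2y_2)}{s_b^2},\qquad\Delta_{\rho\rho}=\Lambda\Big(\frac\rho{\sigma^2}+y_1y_2\Big).$$

Using $\rho y_1=t_2-y_2$, positive semidefiniteness of this Hessian requires

$$(1-g_2^2)M\ge(b-g_2y_2)^2,\qquad M:=\frac{1-z_2^2}{\sigma^2}-1+t_2y_2.\tag{18}$$

Since $K^2q_1^2<2$ and $(1-z^2)\exp(z^2)\le1$, equation (17) gives $M<s_b^2+t_2y_2$. Lemma 3(a) gives $0\le1-g_2^2\le b^2/s_b^2$. Suppose $y_2\le0$.

- If $b>0$, the left side of (18) is less than $b^2$, while the right side is at least $b^2$.
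- If $b=0$, then (18) forces $y_2=0$, and so $a=0$. But then $\Delta=\arcsin\rho-K\rho+\kappa\ge0$, because $\alpha<\alpha_{GW}$.
- If $b<0$, then (17) gives $\rho\ge.6$. Since $t_1\ge|t_2|$, we have $|b|\le|t_2|\le(1-\rho)|y_2|\le.4|y_2|$. Also $g_2\ge.95$. The left side of (18) is at most $.2y_2^2$, and the right side is at least $.3y_2^2$.

Each alternative is contradictory, so $z_2>0$.

Next suppose $a<.3$. From $z_1\ge0$ and $z_2>0$ we get $a,b>0$. Put $T_1=a/s_a$ and $T_2=b/s_b$. The first-order conditions are

$$\Psi(z_2)=Ks_b(T_2-\rho T_1),\qquad\Psi(z_1)=Ks_a(T_1-\rho T_2).$$

So $T_2>\rho T_1$ and $T_1\ge\rho T_2$. At fixed $\rho$, the second derivative of $\Delta$ in the direction $(s_aT_2,\,s_bT_1)$, divided by $\Lambda$, equals

$$\rho(1-q_1^2)T_2^2+\rho(1-q_2^2)T_1^2-2(1-q_1q_2)T_1T_2.$$

Since $2q_1q_2\le q_1^2+q_2^2$, this is at most

$$(1-q_1^2)T_2(\rho T_2-T_1)+(1-q_2^2)T_1(\rho T_1-T_2)<0,$$

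again a contradiction.

We are left with $.3\le a\le.7$ and $z_1,z_2\ge0$. By (4) and (17), $\sigma\ge1/(Kq_1q_2)>.69$, so $\rho<.73$.

Equation (17) also gives $\sigma\le1/(.997Ks_b)$. If $b\le.2$, then $\rho\ge.67$, and $t_2\ge\rho t_1>.204$ contradicts Table 1. If $b\le.4$, then $\rho\ge.608$. In that case $t_2>.33$ when $a\ge.5$, and $t_2>.417$ when $a\ge.6$. By Table 1, it follows that $b>.3$ when $a\ge.5$ and $b>.4$ when $a\ge.6$.

Thus $(a,b)\in\mathcal R$, and Lemma 7 gives the final contradiction. □

Combine Lemmas 1, 2 and 8, and solve the instances with $n<2/\epsilon$ by enumeration. Since $\alpha>.87802$, a sufficiently small fixed $\epsilon$ gives the main result.

**Theorem 1.** *For every fixed $\epsilon'>0$, there is a randomized polynomial-time algorithm that, given a graph with an even number of nodes and non-negative edge weights, returns a bisection $\tilde S$ with*

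$$\mathrm{Ex}[w(\tilde S)]\ge\Big(\frac{2.7584}\pi-\epsilon'\Big)w^*.$$

*In particular, Max-Bisection has a randomized .878-approximation algorithm.*

## 6. Final remarks

The two changes to the rounding serve different purposes. Step 1 guarantees a fully boosted endpoint on every edge whose endpoints have opposite bias. This allows $\beta$ to follow the line $Ka-\kappa$ closely, and that line is a necessary lower bound because $\Delta=\gamma(a)$ at $b=1$.

The rotation protects the neighborhood of this nearly tight case. At $b=1-\eta$, the unrotated correlation can be negative and of order $\sqrt\eta$, while the compensating gain is only of order $\eta$. Bounding $\hat s_b$ away from zero makes the loss linear in $\eta$ as well.

As in [1], the running time is dominated by Lemma 1 and is a polynomial of very high degree. We do not claim that $\beta$ is optimal. Our analysis uses only the properties listed in Lemma 1, so by [2] the best ratio obtainable from those properties lies between .87802 and .87853.
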